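# Nonparametric concurrent regression from a fixed number of subjects with Brownian functional inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric concurrent regression model links a response to a whole covariate curve, observed at the same time, through an unknown functional that changes with time. Its existing theory lets the number of subjects grow. We keep this number $n$ fixed, possibly at one, and observe the responses with independent Gaussian errors on a dyadic grid of $m$ times in a fixed interval. The model space is the tensor product of a Sobolev space of order $r\ge2$ and a Gaussian kernel space with constants added. We show that one covariate path that is rough in time in every direction identifies the entire functional, and that penalized least squares is then consistent. When the covariates are independent nondegenerate function-valued Brownian motions whose covariance eigenvalues decay faster than every power, we find the exact minimax exponents. With $\theta=2r/(2r+1)$, the covariate effects of order $k$ along the observed paths have risk $m^{-\theta^{k+1}+o(1)}$. Prediction for a new subject has risk $(\log m)^{-\kappa_n+o(1)}$, where $\kappa_n$ is an explicit function of $n$, $r$ and the largest eigenvalue.

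**Keywords and phrases:** Concurrent regression, Gaussian kernel, Infill asymptotics, Minimax rate, Reproducing kernel Hilbert space, Smoothing spline ANOVA.

## 1. INTRODUCTION

Many functional data sets follow a few subjects at many times, and the covariate recorded at each time is itself a curve. For bivariate covariates of this kind, Zhai, Wang and Wang [15] introduced the nonparametric concurrent regression model (NCRM)

$$y_i(t)=f(t,x_i(t,\cdot))+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}$$

They built a smoothing spline ANOVA (SS ANOVA) space for $f$ from a Sobolev kernel in time and a Gaussian kernel on curves. They proved that penalized least squares (PLS) is consistent as $n\to\infty$.

Their two applications involve 34 stroke patients and 16 countries. In such studies it may be possible to measure more often, but not to add subjects. This raises the question of what can be learned when $n$ is fixed and only the time grid is refined. At each $t$, the functional $f(t,\cdot)$ is then seen at just $n$ points of an infinite-dimensional space. Distant times concern different functionals, and a fixed time interval provides no ergodic averaging.

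Related theory relies on other sources of information. Minimax results for repeated measurements [1, 14] draw their strength from a growing number of subjects. Nonparametric regression along one trajectory has been studied under mixing or ergodicity [6, 13]. The closest models come from econometrics. For integrated regressors, [8] studied the time-varying linear model

$$y(t)=x(t)^T\beta(t)+\epsilon(t), \tag{2}$$

and [2] studied models that are additive in time and the regressors. Those regressors are finite-dimensional, and the interaction with time is linear or absent. We know of no minimax theory for (1) with fixed $n$.

This paper gives three results, for responses observed with independent Gaussian errors at $m$ dyadic times. We describe them for the cubic spline space of [15].

First, one path that is rough in time in every direction determines $f$ everywhere. PLS is then consistent in the norm of the reproducing kernel Hilbert space (RKHS), so every SS ANOVA component can be estimated from one subject. No finite number of smooth paths identifies $f$.

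Second, suppose that the covariates are nondegenerate Brownian motions in $t$ and are infinitely smooth in their second argument. The $k$th derivative of $f$ with respect to the covariate, taken along the observed paths, has minimax risk

$$m^{-(4/5)^{k+1}+o(1)}.$$

The exponents are $4/5,\ 16/25,\ 64/125,\dots$ for every fixed $n$. They decrease geometrically, whereas the classical exponents for derivative estimation decrease linearly [12].

Third, under the same assumptions, the minimax risk of prediction for a new subject is $(\log m)^{-\kappa_n+o(1)}$, with

$$\kappa_n=\log\Big(1+\frac{n}{2(n+1)\rho_1}\Big)\Big/\log\frac54,$$

where $\rho_1$ is the largest covariance eigenvalue.

The identification argument iterates a principle behind Norris's lemma [7] and the notion of true roughness [3, 4]: a rough signal cannot be cancelled by a smooth one. The rates need two new constructions. One is a cascade of local regressions on Brownian bridges, whose first step resembles the removal of a smooth trend in a partially linear model [10]. The other is a multiscale prior that hides one more derivative at each time scale.

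Section 2 specifies the model and treats identification. Section 3 constructs the estimator, and Section 4 gives the minimax rates. Section 5 contains two examples. All proofs are in the Appendix.

## 2. THE MODEL WITH FINITELY MANY SUBJECTS

Let $\mathcal X=L^2([0,1];\mathbb R^q)$ and write $x_i(t)=x_i(t,\cdot)\in\mathcal X$. We observe continuous paths $x_1,\dots,x_n$ on $[0,1]$ and the responses

$$y_{il}=f(t_l,x_i(t_l))+e_{il},\qquad t_l=l/m,\quad l=0,\dots,m-1. \tag{3}$$

The $e_{il}$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the paths. The number $n$ is fixed, and $m\to\infty$ through powers of two.

Let $\mathcal G$ be the RKHS on $\mathcal X$ with kernel $\exp(-\|u-u'\|^2/2)$. Its members vanish as $\|u\|\to\infty$, so it contains no nonzero constant. Put $\mathcal H^{(2)}=\{1\}\oplus\mathcal G$, and let $\mathcal H^{(1)}$ be the Sobolev space of integer order $r\ge2$ on $[0,1]$. The model space is $\mathcal H=\mathcal H^{(1)}\otimes\mathcal H^{(2)}$, with

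$$\|f\|_{\mathcal H}^2=\sum_{l=0}^r\int_0^1\|\partial_t^lf(t,\cdot)\|^2_{\mathcal H^{(2)}}\,dt .$$

For $r=2$ this is the space of [15] with an equivalent norm. We write $\mathcal F$ for its unit ball and set

$$\theta=2r/(2r+1).$$

We need two properties of $\mathcal H^{(2)}$. On the real line, the functions $\phi_a(z)=z^ae^{-z^2/2}/\sqrt{a!}$, $a\ge0$, form an orthonormal basis of the Gaussian RKHS [11]. Also $1=\sum_a\sqrt{(2a)!}\,\phi_{2a}(z)/(2^aa!)$ pointwise, with coefficients at most one. Restriction to a line does not increase RKHS norms. Hence, for $g\in\mathcal H^{(2)}$, $u\in\mathcal X$ and a unit vector $v$,

$$g(u+zv)=\sum_{a\ge0}c_a\phi_a(z),\qquad |c_a|\le2\|g\|. \tag{4}$$

Next, let $D$ denote differentiation in $u$. For unit vectors $v_1,\dots,v_a$, the functional $g\mapsto D^ag(u)[v_1,\dots,v_a]$ on $\mathcal G$ has squared norm $E\prod_{i\le a}\zeta_i^2$, where the $\zeta_i$ are jointly normal, centered, with covariances $\langle v_i,v_j\rangle$. By Hölder's inequality,

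$$\sup_u\|D^ag(u)\|\le2(2a+1)^{a/2}\|g\|,\qquad g\in\mathcal H^{(2)}. \tag{5}$$

Call $v\in\mathcal X$ a *fast direction* of a path $x$ at $t$ if $\{x(t+h_j)-x(t)\}/a_j\to v$ for some sequences with $a_j\downarrow0$ and $h_j/a_j\to0$. Call $x$ *rough* if, for a dense set of $t$, its fast directions at $t$ span a dense subspace of $\mathcal X$. The rates will be proved under the following conditions.

**(B)** $x_i(t)=\sum_{j\ge1}\rho_j^{1/2}B_{ij}(t)\psi_j$, where the $B_{ij}$ are independent standard Brownian motions, $\{\psi_j\}$ is an orthonormal basis of $\mathcal X$, $\rho_1\ge\rho_2\ge\dots>0$ and $\sum_j\rho_j<\infty$.

**(S)** $\rho_j=O(j^{-\alpha})$ for every $\alpha$.

The covariance operator in (B) is the quadratic variation of an observed path, so we treat $\rho_j$ and $\psi_j$ as known. Condition (S) holds when the covariance function of $x_i(1,\cdot)$ is infinitely differentiable.

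Let $\hat f_\lambda$ minimize the PLS criterion

$$\frac1{nm}\sum_{i,l}\{y_{il}-g(t_l,x_i(t_l))\}^2+\lambda\|g\|^2_{\mathcal H}$$

over $g\in\mathcal H$. Here all components are penalized.

**Theorem 1.** *(i) Fix the paths, and suppose that $x_1$ is rough. Then zero is the only member of $\mathcal H$ that vanishes on the graph of $x_1$. For every $f\in\mathcal H$, $E\|\hat f_\lambda-f\|^2_{\mathcal H}\to0$ when $\lambda\to0$ and $m\lambda^2\to\infty$.*

*(ii) Under (B), each path is almost surely rough.*

*(iii) Suppose that for each $i$ there is $v_i\ne0$ with $\langle x_i(\cdot),v_i\rangle\in\mathcal H^{(1)}$. Then some nonzero member of $\mathcal H$ vanishes on the graphs of all $n$ paths.*

When $n=1$, a further error curve $\epsilon\in\mathcal H^{(1)}$ in (3) changes only the constant and the main effect of time. By (i), the main effect of the covariate and its interactions with time are still estimated consistently, even if $\epsilon$ is a function of the path.

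## 3. ESTIMATION AND COMPUTATION

Assume (B). Put $\partial_jg=\rho_j^{1/2}Dg[\psi_j]$, and $\partial_{\mathbf j}=\partial_{j_1}\cdots\partial_{j_k}$ for $\mathbf j\in\mathbb N^k$. The *effects of order $k$* for subject $i$ are

$$\beta_{i\mathbf j}(t)=\partial_{\mathbf j}f(t,x_i(t)).$$

Order zero gives the mean response. Order one gives the local slope, which plays the role of $\beta(t)$ in (2). We estimate the effects separately for each subject, and drop $i$ for now.

For a power of two $K$, let $\mathcal A_K$ be the $\sigma$-field generated by $x(l/K)$, $0\le l\le K$. We say that $Z_0,\dots,Z_{K-1}$ *measure $g$ with precision $M$* if

$$Z_l=g(l/K,x(l/K))+\xi_l+b_l,\qquad \frac1{K^2}\sum_lE\xi_l^2+\frac1K\sum_lEb_l^2\le\frac1M, \tag{6}$$

where the $\xi_l$ are centered and uncorrelated conditionally on $\mathcal A_K$. Each of the following steps takes such measurements, a direction $j$ and a tuning exponent $\vartheta$. It returns measurements $Z'$ of $\partial_jg$ on a coarser grid of $K'$ points, and an estimate $\hat g(t)$ of $g(t,x(t))$. Write $h=1/K'$. The computation is done on each block $I=[t_0,t_0+h)$ of the coarser grid, which contains $N=K/K'$ of the points $l/K$.

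**Polynomial step.** Here $0<\vartheta<\theta$, and we call $K$ *admissible* for $M$ if $K\ge M^{1/(2r)}$. Let $K'$ be the least power of two with $K'\ge M^{1/(2r+1)}$. Put $\Lambda=M^{(\theta-\vartheta)/4}$ and $\mathcal J=\{1,\dots,\lceil M^{\eta_0}\rceil\}\cup\{j\}$, where $\eta_0>0$ is a small constant depending on $r$ and $\vartheta$. On $I$ define

$$\tau=\frac{t-t_0}{h},\qquad z(t)=\Big(\frac{B_a(t)-B_a(t_0)}{\sqrt h}\Big)_{a\in\mathcal J},\qquad \bar z(t)=z(t)-\tau z(t_0+h).$$

Let $v(t)$ list the monomials of degree at most $3r-1$ in $(\tau,\bar z(t))$. Regress $Z_l$ on $v(l/K)$ by least squares, with Gram matrix $G=N^{-1}\sum_lv(l/K)v(l/K)^T$. Replace the fit by zero unless $G$ is invertible and $\max_l\|G^{-1}v(l/K)\|\le\Lambda$. Let $Z'_I$ be $h^{-1/2}$ times the fitted coefficient of $\bar z_j$. Let $\hat g(t)$ be the fitted value at $v(t)$, clipped to $[-1,1]$.

**Sign step.** This simpler step needs no smoothness of the covariate curves. Here $0<\vartheta<1/2$, and $K$ is admissible if $K\ge M$. Let $K'$ be the least power of two with $K'\ge M^{1/2}$. Put $\omega_l=1/N$ on the first and last quarters of the block and $\omega_l=-1/N$ on the rest. With $V_j=\sum_l\omega_lB_j(l/K)$, set

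$$Z'_I=\operatorname{sign}(V_j)\sum_l\omega_lZ_l\big/E|V_j| .$$

Let $\hat g$ be the block mean of the $Z_l$, clipped to $[-1,1]$.

Call $g$ *regular* if there is $s\in L^2[0,1]$ with $\|s\|_2\le1$ such that, for all $u$ and all $a\le2r+1$,

$$\|\partial_t^lD^ag(t,u)\|\le1\quad(l<r),\qquad \|\partial_t^rD^ag(t,u)\|\le s(t).$$

The last time derivative is taken in the weak sense.

**Theorem 2.** *Assume (B). For the polynomial step, also assume $\rho_j=O(j^{-1-1/\eta_0})$. There is $M_*$, depending only on $r$, $\vartheta$ and the eigenvalues, with the following property. Let $Z$ measure a regular $g$ with precision $M\ge M_*$ on an admissible grid. Then, for every $j$, $Z'$ measures $\partial_jg$ with precision $M^\vartheta$ on a grid admissible for $M^\vartheta$, and*

$$E\int_0^1\{\hat g(t)-g(t,x(t))\}^2dt\le M^{-\vartheta}.$$

The use of bridges is what allows iteration. The weights are odd functions of the bridge, and the bridge is independent of the coarser grid. The main approximation error therefore enters the next step as centered noise.

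By (5), there are constants $A_k\le(k+2)^{C(k+1)}$, with $A_k\ge1$, such that $\partial_{\mathbf j}f/A_k$ is regular for all $f\in\mathcal F$ and all $\mathbf j$ of length at most $k$.

**Algorithm 1 (Bridge cascade).** Given $k$, $\vartheta$ and $\mathbf j=(j_1,\dots,j_a)$ with $a\le k$:

1. Start from $Z_l=y_l/A_k$, $K=m$ and $M=M_0:=m/(1+\sigma^2)$.
2. For $j=j_1,\dots,j_a$, apply the chosen step and replace $(Z,K,M)$ by $(Z',K',M^\vartheta)$.
3. Apply the step once more, with $j=1$, and return $\hat\beta_{\mathbf j}=A_k\hat g$.

If $M_0^{\vartheta^k}\ge M_*$, Theorem 2 gives

$$\sup_{f\in\mathcal F}E\int_0^1(\hat\beta_{\mathbf j}-\beta_{\mathbf j})^2dt\le A_k^2M_0^{-\vartheta^{k+1}}. \tag{7}$$

To predict at $(t,u)$, take a subject $i$ that minimizes $\|u-x_i(t)\|$. Let $z$ be the projection of $u-x_i(t)$ on $\psi_1,\dots,\psi_J$, and put $\zeta_j=\rho_j^{-1/2}\langle z,\psi_j\rangle$. Define

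$$\hat f(t,u)=e^{-\|z\|^2/2}\sum_{a+2c\le k}\frac{\|z\|^{2c}}{2^c\,c!\,a!}\sum_{\mathbf j\in\{1,\dots,J\}^a}\hat\beta_{i\mathbf j}(t)\,\zeta_{j_1}\cdots\zeta_{j_a}. \tag{8}$$

With the true effects in place of their estimates, (8) is the expansion (4) of $f(t,x_i(t)+z)$, truncated after $\phi_k$.

## 4. STATISTICAL PROPERTIES

Let $x'$ be an independent copy of $x_1$, and let $E'$ denote expectation over $x'$. We use the losses

$$\mathcal L_k=\frac1n\sum_{i=1}^n\sum_{\mathbf j\in\mathbb N^k}\int_0^1(\hat\beta_{i\mathbf j}-\beta_{i\mathbf j})^2dt,\qquad \mathcal L=E'\int_0^1(\hat f-f)^2(t,x'(t))\,dt .$$

The second is the excess prediction risk considered in [15]. Infima below are over all estimators. Expectations are over both the paths and the errors.

**Theorem 3.** *Assume (B) and (S). For all fixed $n\ge1$ and $k\ge0$,*

$$\inf\sup_{f\in\mathcal F}E\mathcal L_k=m^{-\theta^{k+1}+o(1)}.$$

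*The lower bound holds under (B) alone.*

**Theorem 4.** *Put $w_n=1+n/\{2(n+1)\rho_1\}$ and $\kappa_n=\log w_n/\log(1/\theta)$. Assume (B) and (S). For every fixed $n\ge1$,*

$$\inf\sup_{f\in\mathcal F}E\mathcal L=(\log m)^{-\kappa_n+o(1)}.$$

*The lower bound holds under (B) alone. If (S) is weakened to $\rho_j=O(j^{-\alpha})$ for some $\alpha>1$, the upper bound holds with $\log w_n/\log2$ in place of $\kappa_n$.*

Algorithm 1 and the predictor (8) come arbitrarily close to these exponents. The two theorems are linked as follows. Each derivative reduces an effective sample size $M$ to $M^\theta$, so about $\log\log m/\log(1/\theta)$ orders can be learned. Each order divides the prediction risk by about $w_n$.

In particular, no fixed number of subjects gives a polynomial rate for the expected prediction loss. The constant $w_n$ belongs to the expected loss, since rare configurations of the paths contribute to it.

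The upper bound in Theorem 3 uses only bounds on finitely many derivatives of $f$, and not analyticity. For $k\ge1$ it also holds when each subject has an additional error curve $\epsilon_i$ that lies in a fixed ball of $\mathcal H^{(1)}$ and is independent of the paths and the $e_{il}$. To see this, condition on $\epsilon_i$ and apply the algorithm to $f+\epsilon_i$.

We do not claim that PLS attains these rates. The exact exponents for polynomially decaying eigenvalues, and for non-Brownian time dependence, remain open.

## 5. EXAMPLES

Let $q=1$ and $r=2$, so that $\theta=4/5$.

### 5.1 Smooth covariate curves

Let $x(t,s)$ be a centered Gaussian field with covariance $\min(t,t')\exp\{-(s-s')^2/2\}$. The factor in $s$ is one of the kernels used in the simulations of [15], and (B) and (S) hold. From one subject, the mean response, the slope and the second-order effects have minimax risks $m^{-4/5}$, $m^{-16/25}$ and $m^{-64/125}$, up to factors $m^{o(1)}$.

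### 5.2 The Brownian sheet

The Brownian sheet satisfies (B) with $\rho_j=\{(j-1/2)\pi\}^{-2}$, but not (S). By Theorem 1, one sheet identifies $f$. Here $w_1=1+\pi^2/16$. By Theorem 4, for large $m$ the minimax prediction risk from one subject lies between $(\log m)^{-2.16}$ and $(\log m)^{-0.69}$.

## APPENDIX

Constants $c,C>0$ may depend on $n$, $r$, $\sigma$, $\vartheta$ and the eigenvalues. They do not depend on $m$, and depend on $k$ only where $k$ is declared fixed.

### Proof of Theorem 1

(i) Let $f\in\mathcal H$ vanish on the graph of $x=x_1$. Let $g$ be $f$ or any iterated directional derivative of $f$ in $u$. By (5) and $r\ge2$, both $\partial_tg$ and $D^2g$ are bounded. If $g$ vanishes on the graph, then

$$0=Dg(t,x(t))[x(t+h)-x(t)]+O\big(|h|+\|x(t+h)-x(t)\|^2\big).$$

Taking $h=h_j$ and dividing by $a_j$ shows that $Dg(t,x(t))$ annihilates every fast direction. So $Dg(t,x(t))=0$ for a dense set of $t$, and by continuity for all $t$. By induction, all derivatives of $f(t,\cdot)$ vanish at $x(t)$. By (4), $f(t,\cdot)$ is entire on every line through $x(t)$. Hence $f=0$.

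Let $R_{il}\in\mathcal H$ represent evaluation at $(t_l,x_i(t_l))$, and put $T_m=(nm)^{-1}\sum R_{il}\otimes R_{il}$. By continuity, $T_m$ converges in operator norm to the corresponding integral $T$ over the paths. We have just shown that $T$ is injective, so its range is dense. For a general regression function $f$,

$$\hat f_\lambda-f=-\lambda(T_m+\lambda)^{-1}f+(T_m+\lambda)^{-1}\frac1{nm}\sum_{i,l}e_{il}R_{il}.$$

The second term has mean square at most $C/(m\lambda^2)$. For any $g\in\mathcal H$, the first has norm at most $\lambda\|g\|+\|T-T_m\|\,\|g\|+\|f-Tg\|$. Let $m\to\infty$, and then let $Tg\to f$.

(ii) Fix a rational $t<1$ and put $h_j=2^{-j^2}$ for large $j$. The vectors

$$\{x(t+h_j)-x(t+h_{j+1})\}/(h_j-h_{j+1})^{1/2}$$

are independent copies of $x(1)$, whose law has full support. So almost surely every $v\in\mathcal X$ is a limit point of this sequence. Since $\sum h_{j+1}/h_j<\infty$, we also have $h_j^{-1/2}\{x(t+h_{j+1})-x(t)\}\to0$ almost surely. Thus every $v$ is a fast direction at $t$, with $a_j=h_j^{1/2}$ along a subsequence.

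(iii) Take $e^{-\|u\|^2/2}\prod_i\langle u-x_i(t),v_i\rangle$. It lies in $\mathcal H$ because $\mathcal H^{(1)}$ is an algebra and $\mathcal G$ contains $e^{-\|u\|^2/2}$ times any polynomial in finitely many coordinates. □

### Proof of Theorem 2

We first control the Gram matrix by a martingale small-ball argument, in the spirit of [9].

**Lemma 1.** *Let $\bar z$ be a standard Brownian bridge in $\mathbb R^d$, and let $v(\tau)\in\mathbb R^{d_*}$ list the monomials of degree at most $p\ge1$ in $(\tau,\bar z(\tau))$. Put $G=N^{-1}\sum_{l<N}v(l/N)v(l/N)^T$. There are $c,c_0,L_0>0$, depending only on $p$, such that the following holds. If $L\ge\max(L_0,d_*^2)$ divides $N$, then with probability at least $1-e^{-cL}$,*

$$\sup_\tau\|v(\tau)\|\le L^{c_0},\qquad\|G^{-1}\|\le L^{c_0}.$$

*Proof.* Constants here depend only on $p$. The event $\Omega=\{\sup_\tau|\bar z(\tau)|_\infty\le L\}$ fails with probability at most $2de^{-2L^2}$. On $\Omega$ we have $\|v\|\le L^{p+1}$.

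Split the grid into $N/L$ subgrids of the form $\tau_a=\tau_0+a/L$, $0\le a<L$. Fix one subgrid and a polynomial $P(\tau,z)$ whose coefficient vector has Euclidean norm one. Some monomial in $z$ has as its coefficient a polynomial in $\tau$ with coefficient norm at least $d_*^{-1/2}$. By Lagrange interpolation, this polynomial has modulus at least $L^{-C}$ at all but $p$ of the $\tau_a$.

Take one of these $\tau_a$ with $a\ge1$ and $\tau_a\le1/2$. Given the path up to $\tau_{a-1}$, we can write $\bar z(\tau_a)=y+\varsigma\zeta$, where $\zeta$ is standard normal, $1/(2L)\le\varsigma^2\le1/L$, and $|y|_\infty\le|\bar z(\tau_{a-1})|_\infty$. Suppose $|y|_\infty\le L$. Each normalized Hermite polynomial of degree at most $p$ in $(z-y)/\varsigma$ then has monomial coefficients at most $L^C$. Expanding $P(\tau_a,\cdot)$ in these polynomials shows that its conditional $L^2$ norm is at least $L^{-C}$, with a larger $C$.

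Gaussian polynomials of degree $p$ satisfy $EP^4\le9^p(EP^2)^2$ [5, Theorem 5.10]. By the Paley–Zygmund inequality, $|P(\tau_a,\bar z(\tau_a))|$ exceeds half of its conditional $L^2$ norm with conditional probability at least $9^{-p}/2$. There are at least $L/2-p-2$ such indices. Hence, for some $C_0$,

$$\Pr\Big(\Omega,\ \max_a|P(\tau_a,\bar z(\tau_a))|<L^{-C_0}\Big)\le e^{-cL}.$$

The unit sphere of coefficient vectors has a net of mesh $L^{-C_0-p-1}/2$ with at most $\exp(C\sqrt L\log L)$ points. So, on $\Omega$ and outside an event of probability $e^{-cL}$, the maximum is at least $L^{-C_0}/2$ for all $P$ at once.

By Markov's inequality, on $\Omega$ and outside an event of probability $2e^{-cL}$, this holds for at least half of the subgrids. The least eigenvalue of $G$ is then at least $L^{-2C_0-1}/8$. □

*Polynomial step.* Put $p=3r-1$ and $J=\lceil M^{\eta_0}\rceil$. Let $L$ be the least power of two with $L\ge(J+3)^{2p}$. We have $N\ge M^{1/(2r)-1/(2r+1)}/2$. So $\eta_0$ can be chosen small enough that, for large $M$, $L$ divides $N$ and $L^{2c_0}\le\Lambda$. By Lemma 1, on each block and with probability at least $1-1/M$, the fit is retained and $\sup_t\|v(t)\|^2\le\Lambda$.

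Fix a block $I$. Put $s_I^2=h^{-1}\int_Is^2$, so that $h\sum_Is_I^2\le1$. Let $\Delta=x(t)-x(t_0)$, and let $\Pi$ project on the $\psi_a$ with $a\in\mathcal J$. Expand $g$ to order $2r$ in $\Pi\Delta$, and expand each coefficient to order $r-1$ in $t-t_0$. This gives

$$g(t,x(t))=P(\tau,z(t))+R_0(t)+R_1(t).$$

Here $P$ is a polynomial of degree at most $p$, and $R_0$ is the Taylor remainder of $t\mapsto g(t,x(t_0))$. Thus $R_0$ is $\mathcal A_{K'}$-measurable, and

$$|R_0|\le h^rs_I,\qquad |R_1|\le C\big\{h^rs_I(\|\Delta\|+\|\Delta\|^{2r})+\|\Delta\|^{2r+1}+\|\Delta-\Pi\Delta\|\big\}.$$

Since $h^{2r+1}\le1/M$ and $\sum_{a>J}\rho_a\le C/M$, we get $ER_1^2\le C(1+s_I^2)/M$.

Substituting $z=\bar z+\tau z(t_0+h)$ turns $P$ into a polynomial of degree at most $p$ in $(\tau,\bar z)$. Its coefficient of $\bar z_j$ is $h^{1/2}\partial_jg(t_0,x(t_0))$.

Write $Z'_I=\sum_lw_lZ_l$, summing over the block. The weights are $\mathcal A_K$-measurable, depend only on the bridge $\bar z$, and satisfy $|w_l|\le\Lambda/(N\sqrt h)$. Replacing $\bar z$ by $-\bar z$ multiplies each monomial by $\pm1$. This preserves the retention rule and reverses the sign of every $w_l$. We have $Z'_I=\partial_jg(t_0,x(t_0))+\xi'_I+b'_I$, where

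$$\xi_I'=\sum_lw_l\{\xi_l+R_0(l/K)\},$$

$$b_I'=\sum_lw_l\{b_l+R_1(l/K)\}-1\{\text{fit discarded}\}\,\partial_jg(t_0,x(t_0)).$$

Given $\mathcal A_K$, the sums $\sum_lw_l\xi_l$ are centered and uncorrelated across blocks, and the sums $\sum_lw_lR_0(l/K)$ are known. Given $\mathcal A_{K'}\subset\mathcal A_K$, the bridges are independent and symmetric, so the latter sums are independent and centered. Hence the $\xi'_I$ are centered and uncorrelated given $\mathcal A_{K'}$.

Using $N=Kh$ and (6),

$$h^2\sum_IE\xi_I'^2\le\frac{\Lambda^2}{hM}+\Lambda^2h^{2r},\qquad h\sum_IEb_I'^2\le\frac{C\Lambda^2}{hM}.$$

The total is at most $C\Lambda^2M^{-\theta}\le M^{-\vartheta}$ for large $M$. Also $K'\ge(M^\vartheta)^{1/(2r)}$, so the new grid is admissible.

When the fit is retained, its coefficient vector differs from that of $P$, written in $(\tau,\bar z)$, by

$$N^{-1}\sum_lG^{-1}v(l/K)\{\xi_l+b_l+R_0(l/K)+R_1(l/K)\}.$$

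Its mean square on that event, averaged over blocks, is at most $C\Lambda^2\{(hM)^{-1}+h^{2r}\}$. Use $\|v(t)\|^2\le\Lambda$, add the remainders $R_0(t)+R_1(t)$, and use clipping on the exceptional event. The integrated mean square error of $\hat g$ is at most $C\Lambda^3M^{-\theta}\le M^{-\vartheta}$.

*Sign step.* The weights $\omega_l$ annihilate affine functions of $l$. So $V=\sum_l\omega_lx(l/K)$ depends only on the bridge of $x$ on $I$. It is distributed as $\varsigma x(1)$ with $\varsigma^2\asymp h$. Write

$$g(t,x(t))=g(t_0,x(t_0))+Dg[\Delta]+R(t),\qquad |R|\le h+\|\Delta\|^2,$$

with derivatives taken at $(t_0,x(t_0))$. Put $w_l=\operatorname{sign}(V_j)\omega_l/E|V_j|$. Then $Z'_I=\partial_jg+\xi'_I+b'_I$, where

$$\xi'_I=\sum_lw_l\xi_l+\Big\{\frac{\operatorname{sign}(V_j)Dg[V]}{E|V_j|}-\partial_jg\Big\},\qquad b'_I=\sum_lw_l\{b_l+R(l/K)\}.$$

Given $\mathcal A_{K'}$, the terms in large braces are independent and centered, with bounded variance. As before, the $\xi'_I$ are conditionally centered and uncorrelated. The sum in (6) for $Z'$ is at most $C\{(hM)^{-1}+h\}\le CM^{-1/2}$. The integrated mean square error of the block means obeys the same bound. Finally, $K'\ge M^\vartheta$. □

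### Proof of the upper bounds in Theorems 3 and 4

*Theorem 3.* Fix $k$ and $\epsilon>0$, and put $J=\lceil m^\epsilon\rceil$. Use Algorithm 1 with the polynomial step for $\mathbf j\in\{1,\dots,J\}^k$, and estimate all other effects by zero. By (5), $\beta_{i\mathbf j}^2\le C\rho_{j_1}\cdots\rho_{j_k}$. So (7) gives

$$E\mathcal L_k\le CJ^km^{-\vartheta^{k+1}}+C\sum_{j>J}\rho_j .$$

The last term is $O(m^{-1})$ by (S). Let $\epsilon\downarrow0$ and $\vartheta\uparrow\theta$.

*Theorem 4.* Use the polynomial step under (S), and the sign step otherwise. Let $k$ be the largest integer with $\vartheta^{k+1}\log M_0\ge k^3$. Then

$$k=\{1+o(1)\}\log\log m/\log(1/\vartheta).$$

Choose $J\le e^{Ck}$ with $\sum_{j>J}\rho_j\le w_n^{-k}$. The error of (8) at $u=x'(t)$ has three parts.

The first comes from replacing $u$ by $x_i(t)+z$. Since $f(t,\cdot)$ is uniformly Lipschitz, its mean square is at most $Cw_n^{-k}$.

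The second is the truncation error in (4), which is at most $C\sum_{a>k}\phi_a(\|z\|)$. For $w>1$ we have $\phi_a(s)^2\le w^{-a}e^{(w-1)s^2}$. By the choice of $i$ and the Cauchy–Schwarz inequality,

$$\|z\|^2\le\Big(\|x'(t)\|+\frac1n\sum_{i=1}^n\|x_i(t)\|\Big)^2\le\Big(1+\frac1n\Big)\Big(\|x'(t)\|^2+\sum_{i=1}^n\|x_i(t)\|^2\Big).$$

For $0\le b<1/(2\rho_1)$, $Ee^{b\|x'(t)\|^2}\le\prod_j(1-2b\rho_j)^{-1/2}<\infty$. Therefore, for every $1<w<w_n$, the second part has mean square at most $C_ww^{-k}$.

The third part is at most

$$\sum_{i=1}^n\sum_{a\le k}\ \sum_{\mathbf j\in\{1,\dots,J\}^a}|\hat\beta_{i\mathbf j}-\beta_{i\mathbf j}|\,|\zeta_{ij_1}\cdots\zeta_{ij_a}|,$$

where $\zeta_{ij}=\rho_j^{-1/2}\langle x'(t)-x_i(t),\psi_j\rangle\sim N(0,2t)$. There are at most $e^{Ck^2}$ terms. Each estimation error is at most $2A_k$, and each product has fourth moment at most $(Ck)^{2k}$. By the Cauchy–Schwarz inequality and (7), the integrated mean square is at most $\exp(Ck^2-k^3/2)$.

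Thus $E\mathcal L\le C_ww^{-k}$. Let $w\uparrow w_n$. Then let $\vartheta\uparrow\theta$ for the polynomial step, or $\vartheta\uparrow1/2$ for the sign step. □

### Proof of the lower bounds in Theorems 3 and 4

We construct a perturbation that is very small on all $n$ paths but has a substantial $k$th derivative. It depends on the paths. We then hide it in a prior that does not depend on them.

**Step 1: scales.** In this proof fix $\vartheta\in(\theta,1)$. Put $\mu=(2r+1)(1-\vartheta)<1$ and fix $H\in(\mu/2,1/2)$. Let $k\ge0$, and let $h_0$ be the largest power of $1/2$ with

$$h_0\le\min\big\{(k+2)^{-C_*},\ m^{-\vartheta^k/(2r+1)}\big\}, \tag{9}$$

where $C_*$ is a sufficiently large constant. For $1\le d\le k$, let $h_d$ be the largest power of $1/2$ not exceeding $h_0^{\vartheta^{-d}}$. Put $\varepsilon_0=1$ and $\varepsilon_d=(h_1\cdots h_d)^{\mu/2}$. Since $\mu\sum_{j=1}^d\vartheta^{-j}=(2r+1)(\vartheta^{-d}-1)$,

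$$\varepsilon_d^2\le(2h_d/h_0)^{2r+1},\qquad mh_k^{2r+1}\le1. \tag{10}$$

**Step 2: Taylor projections at $n$ points.** Let $\mathcal V$ be the span of the monomials $z^a\xi^{nb+e}$ in two real variables, with $a+b\le k$ and $0\le e<n$. Call $a+b$ the *order* of such a monomial. For a polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Let $\pi=(\ell,\omega)$ be a pair of polynomials in $\xi$ of degree less than $n$, with $|\pi|:=\|\ell\|+\|\omega\|\le1/\{10(k+1)\}$. Put

$$Z_\pi=z-\ell(\xi),\qquad W_\pi=\xi^n-\omega(\xi),$$

and define a linear map by $S_\pi(z^a\xi^{nb+e})=Z_\pi^aW_\pi^b\xi^e$.

If $z$ has weight $n$ and $\xi$ has weight one, then $\mathcal V$ consists of the polynomials of weighted degree below $n(k+1)$. So $S_\pi$ maps $\mathcal V$ into itself. Moreover $\|S_\pi-\mathrm{Id}\|\le(1+|\pi|)^k-1\le1/9$.

Let $E_j$ keep the monomials of order at most $j$, and put $P_{j,\pi}=S_\pi E_jS_\pi^{-1}$. These projections have norm at most 2, and $P_{j,\pi}P_{j',\pi}=P_{\min(j,j'),\pi}$.

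Differentiate in a direction $\dot\pi=(\dot\ell,\dot\omega)$:

$$\dot S_\pi(z^a\xi^{nb+e})=-a\,\dot\ell\,\xi^eZ_\pi^{a-1}W_\pi^b-b\,\dot\omega\,\xi^eZ_\pi^aW_\pi^{b-1}.$$

Dividing $\dot\ell\xi^e$ and $\dot\omega\xi^e$ by $W_\pi$ leaves quotients and remainders of degree less than $n$. So $A=S_\pi^{-1}\dot S_\pi$ maps order $j$ into orders $j-1$ and $j$, and $\|A\|\le C(k+1)|\dot\pi|$. It follows that $\dot P_{j,\pi}=S_\pi(AE_j-E_jA)S_\pi^{-1}$ satisfies $\dot P_{j,\pi}=\dot P_{j,\pi}P_{j+1,\pi}$. Integrating along a segment gives

$$\|(P_{j,\pi}-P_{j,\pi'})p\|\le C(k+1)|\pi-\pi'|\sup_{\pi''\in[\pi,\pi']}\|P_{j+1,\pi''}p\| . \tag{11}$$

Put $\eta=c/(k+1)$ with $c$ small, and fix a real number $z_0$. For $u\in\mathcal X$, let $z(u)=\langle u,\psi_1\rangle-z_0$ and $\xi(u)=\eta\langle u,\psi_2\rangle$. Define

$$\mathsf F[p](u)=(k!)^{-1/2}\,p(z(u),\xi(u))\exp(-\|u-z_0\psi_1\|^2/2).$$

The Gaussian kernel is translation invariant and factorizes over orthogonal coordinates. So for a monomial $z^a\xi^b\in\mathcal V$, the norm of $\mathsf F[z^a\xi^b]$ in $\mathcal G$ is $\eta^b(a!\,b!/k!)^{1/2}\le1$.

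**Step 3: the perturbation.** Let $I=[t_0,t_0+h_0]\subset[1/2,1]$ be a dyadic interval. Let $\Omega_I$ be the event that, for every $i\le n$,

- $|z(x_i(t_0))|\le\eta^n$ and $|\langle x_i(t_0),\psi_2\rangle-i|\le1/8$;
- $\langle x_i(\cdot),\psi_1\rangle$ and $\langle x_i(\cdot),\psi_2\rangle$ are $H$-Hölder on $I$ with constant one.

The second requirement is independent of the first. By Brownian scaling, it holds for all $i$ with probability at least $1/2$ when $C_*$ is large.

Work on $\Omega_I$. Let $(z_i,\xi_i)$ be the coordinates of $x_i(t)$. Throughout $I$, $|z_i|\le2\eta^n$ and $|\xi_i-i\eta|\le\eta/4$. Define $\pi(t)$ by

$$W_{\pi(t)}=\prod_i(\xi-\xi_i),\qquad \ell(\xi_i)=z_i\quad(i\le n).$$

Lagrange's formula gives $|\pi(t)|\le C\eta\le1/\{20(k+1)\}$ and $|\pi(t)-\pi(t')|\le C\eta^{-n}|t-t'|^H$. Both $Z_{\pi(t)}$ and $W_{\pi(t)}$ vanish at every $(z_i,\xi_i)$, and $|z_i|,|\xi_i|\le1$. Therefore

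$$|\mathsf F[p](x_i(t))|\le\|P_{0,\pi(t)}p\|,\qquad p\in\mathcal V,\quad i\le n. \tag{12}$$

Let $\delta_d=C\eta^{-n}h_d^H$, with $C$ taken from the Hölder bound for $\pi$. Let $N_d(t)$ be the closed ball of radius $\delta_d$ around $\pi(t)$. These balls decrease with $d$, and by (9) they lie in the region allowed in Step 2.

Let $\chi\ge0$ be a $C^r$ function supported on $[-1,1]$ whose integer translates sum to one. Take it to be a polynomial of degree $2r+1$ on each of $[-1,0]$ and $[0,1]$. Let $\chi_I(t)=\{4\tau(1-\tau)\}^{r+1}$ with $\tau=(t-t_0)/h_0$. On $I$ define

$$p_0(t)=\chi_I(t)Z_{\pi(t_0)}^k,\qquad p_d(t)=\sum_{\nu:\ \nu h_d\in I}\chi(t/h_d-\nu)\big(1-P_{k-d,\pi(\nu h_d)}\big)p_{d-1}(t)$$

for $1\le d\le k$, and extend these functions by zero. Each $p_d$ is a $C^r$ piecewise polynomial in $t$ on the grid of mesh $h_d$, of degree at most $(2r+2)(k+1)$. Put

$$a_d=\max_{l\le r}\ \sup_{t\in I,\ \pi\in N_d(t)}h_d^l\,\|P_{k-d,\pi}\partial_t^lp_d(t)\| .$$

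For $d<k$, define $a'_d$ in the same way with $P_{k-d-1,\pi}$. Clearly $a_0\le C$. Since $P_{k-1,\pi(t_0)}p_0=0$, (11) gives $a_0'\le C(k+1)\delta_0$.

By Leibniz's rule, $h_d^l\partial_t^lp_d(t)$ is a combination of boundedly many vectors $(1-P_{j,\pi'})w$ with bounded coefficients. Here $j=k-d$, $\pi'\in N_d(t)$ and $w=h_d^{l'}\partial_t^{l'}p_{d-1}(t)$ with $l'\le l$. We have

$$P_{j,\pi}(1-P_{j,\pi'})=P_{j,\pi}(P_{j,\pi}-P_{j,\pi'}),$$

$$P_{j-1,\pi}(1-P_{j,\pi'})=(P_{j-1,\pi}-P_{j-1,\pi'})(1-P_{j,\pi'}).$$

Apply (11) to the first identity. Then apply (11), and the bound just obtained, to the second. For a large constant $C_1$ this yields

$$a_d\le C_1(k+1)\delta_d\,a_{d-1},\qquad a'_d\le C_1\{(k+1)\delta_d\}^2a_{d-1}.$$

Put $\Gamma_d=C_1\prod_{j=1}^d\{C_1(k+1)\delta_j\}$. Since $H>\mu/2$, (9) gives $C_1(k+1)\delta_j\le h_j^{\mu/2}$. Hence

$$a_d\le\Gamma_d\le C_1\varepsilon_d,\qquad a'_d\le(k+1)\delta_d\Gamma_d. \tag{13}$$

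Now differentiate

$$p_{d-1}-p_d=\sum_\nu\chi(t/h_d-\nu)P_{k-d,\pi(\nu h_d)}p_{d-1}$$

$r$ times. Where a derivative falls on $\chi$, the coefficients sum to zero over $\nu$, so we may subtract $P_{k-d,\pi(t)}$ from each projection. By (11), these terms are at most $Ch_d^{-r}(k+1)\delta_d\Gamma_{d-1}$. The remaining term is at most $h_{d-1}^{-r}a'_{d-1}$. It obeys the same bound, because $h^{H-r}$ decreases in $h$. With $p_{-1}=0$, we conclude that

$$\|\partial_t^r(p_d-p_{d-1})\|\le Ch_d^{-r}\varepsilon_d,\qquad0\le d\le k. \tag{14}$$

Finally, $p_d=\chi_I\tilde p_d$, where $\tilde p_d$ is given on $I$ by the same recursion started from $Z^k_{\pi(t_0)}$. The bounds (13) hold for $\tilde p_d$ as well. Summing the bounds on $a'_d$ gives

$$\|\tilde p_k(t)-Z^k_{\pi(t_0)}\|\le C(k+1)^2\delta_0,\qquad\text{and hence}\qquad\|\tilde p_k(t)-z^k\|\le1/2. \tag{15}$$

The perturbation is $U_I(t,u)=\gamma\,\mathsf F[p_k(t)](u)$, where $\gamma^2=c_1h_0^{2r}/(k+1)^5$ and $c_1$ is a small constant.

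**Step 4: the prior.** Let $V_d$ be the space of $C^r$ piecewise polynomials on $[0,1]$, on the grid of mesh $h_d$, of degree at most $(2r+2)(k+1)$. Its dimension is at most $C(k+1)/h_d$. Draw

$$f(t,u)=\sum_{d=0}^k\varsigma_d\sum_{v,p}\zeta_{d,v,p}\,v(t)\,\mathsf F[p](u),\qquad\varsigma_d^2=\frac{c_2h_d}{(k+1)^4}.$$

Here $v$ runs over an $\mathcal H^{(1)}$-orthonormal basis of $V_d$, and $p$ runs over the at most $n(k+1)^2$ monomials of $\mathcal V$. The $\zeta_{d,v,p}$ are independent standard normal variables, independent of the paths and errors. For small $c_2$, $E\|f\|^2_{\mathcal H}\le1/10$, so $\Pr(f\in\mathcal F)\ge0.9$.

Condition on paths in $\Omega_I$. Write $p_k=\sum_d(p_d-p_{d-1})$, where the coefficients of the $d$th term lie in $V_d$. Then adding $U_I$ to $f$ amounts to adding a vector $\Delta$ to $\zeta$. These coefficients vanish outside $I$, so their Sobolev norms are controlled by their $r$th derivatives. By (14) and (10),

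$$\|\Delta\|^2\le C\gamma^2\sum_{d=0}^k\varsigma_d^{-2}h_0h_d^{-2r}\varepsilon_d^2\le C(k+1)^5\gamma^2h_0^{-2r}=Cc_1 .$$

By (12), (13) and (10),

$$\sum_{i,l}U_I(t_l,x_i(t_l))^2\le Cmh_0\gamma^2\varepsilon_k^2\le Cc_1 .$$

Let $y$ be the vector of responses. The conditional laws of $(\zeta+\Delta,y)$ and $(\zeta,y)$ are Gaussian, with Kullback–Leibler divergence

$$\tfrac12\|\Delta\|^2+\tfrac1{2\sigma^2}\sum_{i,l}U_I(t_l,x_i(t_l))^2 .$$

For small $c_1$ this is at most $1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

Let $|\cdot|_I^2$ be the squared seminorm obtained by restricting the time integral in $\mathcal L_k$, or in $\mathcal L$, to $I$. An estimate cannot be at distance less than $|U_I|_I/2$ from both $f$ and $f+U_I$. So it is that close to $f$ with conditional probability at most $0.55$. Thus, with conditional probability at least $0.35$, we have $f\in\mathcal F$ and an error of at least $|U_I|_I/2$.

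The prior is the same for all $I$ and is independent of the paths. Summing over $I$ therefore shows that, for every estimator and either loss,

$$\sup_{f\in\mathcal F}E(\text{loss})\ge\frac1{12}\sum_IE\big[1_{\Omega_I}|U_I|_I^2\big]. \tag{16}$$

**Step 5: Theorem 3.** Fix $k$ and take $z_0=0$. Then $h_0\asymp m^{-\vartheta^k/(2r+1)}$, and $\Pr(\Omega_I)\ge c$ for each of the $1/(2h_0)$ intervals. By (15), $\|\tilde p_k(t)-Z_{\pi(t)}^k\|\to0$ uniformly on $\Omega_I$ as $m\to\infty$. Since $Z_{\pi(t)}$ vanishes at $(z_1,\xi_1)$,

$$\partial_1^k\mathsf F[\tilde p_k(t)](x_1(t))=\big\{\rho_1^{k/2}\sqrt{k!}+o(1)\big\}e^{-\|x_1(t)\|^2/2}.$$

On $\Omega_I$ the first two coordinates of $x_1(t)$ are bounded, and the other coordinates are independent of $\Omega_I$. So $E[1_{\Omega_I}|U_I|^2_I]\ge c\gamma^2h_0$. By (16), the minimax risk is at least $c\gamma^2\ge cm^{-\theta\vartheta^k}$. Let $\vartheta\downarrow\theta$.

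**Step 6: Theorem 4.** Take $k=\lceil\log\log m/\log(1/\vartheta)\rceil$. Then $m^{\vartheta^k}\le e$, so (9) gives $h_0\asymp(k+2)^{-C_*}$ and $\gamma^2h_0=e^{-o(k)}$. Keep only $I=[1-h_0,1]$ in (16). Put $R=(k/w_n)^{1/2}$ and $z_0=-R/(n+1)$. Since $t_0\to1$,

$$\Pr(\Omega_I)\ge\exp\{-nz_0^2/(2\rho_1)-o(k)\}.$$

For $t\in I$, consider the event that $z(x'(t))\in[R,R+1]$ and that the component of $x'(t)$ orthogonal to $\psi_1$ has norm at most $C$. Since $R+z_0=n|z_0|$, this event has probability at least $\exp\{-n^2z_0^2/(2\rho_1)-o(k)\}$.

On this event $|z|\ge1\ge|\xi|$ for large $k$, so every monomial of $\mathcal V$ has modulus at most $|z|^k$. By (15), $|\tilde p_k(t)(z,\xi)|\ge|z|^k/2$, and so

$$\mathsf F[\tilde p_k(t)](x'(t))^2\ge e^{-R^2-o(k)}R^{2k}/k!\,.$$

Now $(n+n^2)z_0^2/(2\rho_1)=(w_n-1)R^2$. By (16) and Stirling's formula, the minimax risk is at least

$$e^{-w_nR^2-o(k)}R^{2k}/k!=w_n^{-k}e^{-o(k)}=(\log m)^{-\log w_n/\log(1/\vartheta)-o(1)}.$$

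Let $\vartheta\downarrow\theta$. □
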